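# A One-Variable Proof of the Linear Programming Theorem for Three-terminal Erasure Source-Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of Tan, Mahdaviani and Khisti on broadcasting a binary source to three users over independent memoryless erasure channels with universal feedback. The theorem says that a linear program uniquely determines how many instantly decodable pairwise sums their queue-based scheme can send.

We observe that, after a rescaling, the unknowns of this program interact only through their sum. Existence, uniqueness and optimality then follow together from the monotonicity of one function of one variable, and the solution has a closed form. The original analysis replaces random queue lengths by their means. We also justify this step: for fixed erasure rates below one and source length $N$, the normalized transmission counts are within $O(N^{-1/2})$ of the solution in mean.

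## I. Introduction

This paper gives a short proof of the linear programming theorem of Tan, Mahdaviani and Khisti [1, Theorem 1]. A transmission is *instantly decodable and distortion-innovative* if every user who receives it learns a new source symbol at once. With two users and feedback, such a transmission is always available [2]. With three users the supply can run out, and the theorem determines how long it lasts for the pairwise sums used in [1].

The analysis in [1] first describes the moment of exhaustion by three coupled equations, which we call the *stopping equations*. Three lemmas then show that an optimum of a linear program solves these equations, that a positive solution is an optimum, and that the optimum is unique. The second lemma uses Lagrange duality, a case analysis of the active constraints, and the theory of $M$-matrices [3]. The third uses Mangasarian's perturbation criterion [4]. We know of no later proof.

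Two general techniques from other fields also apply to such equations. The first is the scaling argument of Yates [5] for interference functions, which gives at most one positive solution when all erasure rates are positive. The second, used by Eisenberg and Noe [6] for clearing payments, shows that a maximizer of the program is a solution. Combined with a compactness argument, they would already shorten the proof in [1]. However, they treat existence and uniqueness separately, and they do not identify the solution.

Our proof needs neither technique. We rescale the unknowns and add the three constraints, which leaves the single inequality $g(s)\ge 1$ for a strictly decreasing function $g$. The stopping equations correspond to equality. This is Theorem 1, which replaces all three lemmas of [1] and uses only the intermediate value theorem.

Writing each unknown as a share of a total is a known device. It is the share-function method of Cornes and Hartley [7] for contests, and it also appears in single-cell power control [8]. Our contribution is to notice that the queues of [1] have this structure.

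The same function $g$ controls the random system. In Theorem 2, we combine it with a standard variance bound to show that the actual normalized counts converge to the solution of the program as the source length grows. We then recover the two achievability results [1, Theorems 2 and 3] that rest on the program. The chaining algorithm of [1] is a separate scheme, which we do not consider.

## II. System Model

A transmitter holds $N$ independent equiprobable bits and broadcasts one bit per slot to the users in $\mathcal U=\{1,2,3\}$. User $i$ sees an erasure with probability $\epsilon_i\in[0,1)$ and receives the bit with probability $p_i=1-\epsilon_i$. Erasures are independent of the source, independent over time and, as in the formulas of [1], independent across users. Feedback is universal, meaning that all terminals know all past erasure patterns. When $i,j,k$ appear together, they denote the three distinct elements of $\mathcal U$.

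**Definition 1.** Let $d_1,d_2,d_3\in[0,1]$. A latency $w$ is *$(d_1,d_2,d_3)$-achievable* if, for every $\delta>0$ and all large $N$, some scheme with at most $wN$ slots lets each user $i$ recover, without error, an expected number of at least $N(1-d_i-\delta)$ source symbols.

### A. Organization of Paper

Section III recalls the coding scheme. Section IV contains the proofs, with the main argument in Section IV-B. Section V compares the closed form with the simulations reported in [1].

## III. Coding for Three Users

The following scheme is that of [1, Section III-A]. The queue $Q_i$ holds the symbols missed by user $i$ alone, and $Q_{\{j,k\}}$ holds those missed by exactly users $j$ and $k$.

In the *systematic phase*, each source symbol is repeated until somebody receives it. If some user still lacks it, it then joins the appropriate queue. This phase lasts $NT_0$ slots, a sum of $N$ independent geometric variables, and
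$$
\bar T_0=\mathbb E T_0=\frac{1}{1-\epsilon_1\epsilon_2\epsilon_3}.
$$

In the *pairing phase*, a slot of *type $i$* carries $q_i\oplus q_{j,k}$, where $q_i\in Q_i$ and $q_{j,k}\in Q_{\{j,k\}}$. Each user knows exactly one summand and learns the other upon reception. The queues are updated after every slot. For example, if user $j$ receives the sum and user $k$ does not, then $q_{j,k}$ moves to $Q_k$.

The transmitter may choose among the available types by any rule based on past erasures. The phase ends when no type is available, that is, when
$$
\min\big(|Q_i|,\,|Q_{\{j,k\}}|\big)=0\qquad\text{for all } i\in\mathcal U. \tag{1}
$$

Let $NT_i$ be the number of slots of type $i$, and let $T=(T_1,T_2,T_3)$. As in [1, Theorem 1], we count the transmissions that *can* be sent, so neither phase is interrupted when a user's demand is met.

## IV. Analysis

We first state the stopping equations and the linear program, and then solve both at once. After that, we show that the random counts follow this solution and draw the consequences for latency.

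### A. The Stopping Equations and the Linear Program

In the systematic phase, each symbol independently joins $Q_i$ with probability $\bar T_0\epsilon_ip_jp_k$, and $Q_{\{j,k\}}$ with probability $\bar T_0p_i\epsilon_j\epsilon_k$. In the pairing phase, these queues change only as follows.

- In a slot of type $i$, $Q_i$ loses a symbol with probability $p_i$, and $Q_{\{j,k\}}$ loses one with probability $1-\epsilon_j\epsilon_k$.
- In a slot of type $j$, $Q_i$ gains a symbol with probability $\epsilon_ip_k$. In a slot of type $k$, it gains one with probability $\epsilon_ip_j$.

After $Nt_l$ slots of each type $l$, the predicted lengths of $Q_i$ and $Q_{\{j,k\}}$, divided by $N$, are therefore
$$
\begin{aligned}
A_i(t)&=\epsilon_i\big(\bar T_0p_jp_k+t_jp_k+t_kp_j\big)-p_it_i,\\
B_i(t)&=\bar T_0p_i\epsilon_j\epsilon_k-(1-\epsilon_j\epsilon_k)t_i .
\end{aligned} \tag{2}
$$
The stopping equations are the counterpart of (1),
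$$
\min\big(A_i(t),B_i(t)\big)=0\qquad\text{for all } i\in\mathcal U, \tag{3}
$$
and the linear program is
$$
\max_{t\in\mathbb R^3}\ t_1+t_2+t_3\quad\text{subject to}\quad A_i(t)\ge0,\ \ B_i(t)\ge 0\quad\text{for all } i\in\mathcal U. \tag{4}
$$
In the notation of [1], $A_i(t)=Q_i^+(t_j,t_k)-(1-\epsilon_i)t_i$ and $B_i(t)=Q^+_{\{j,k\}}-(1-\epsilon_j\epsilon_k)t_i$. Thus (3) and (4) are the equations and the program of [1, Section IV-A], with denominators cleared.

### B. Reduction to One Variable

Given $t\in\mathbb R^3$, put
$$
x_i=\frac{t_i}{\bar T_0\,p_i},\qquad s=1+x_1+x_2+x_3. \tag{5}
$$
The bracket in $A_i(t)$ equals $\bar T_0p_jp_k(1+x_j+x_k)=\bar T_0p_jp_k(s-x_i)$. Hence
$$
A_i(t)=\alpha_i\,(a_is-x_i),\qquad B_i(t)=\beta_i\,(b_i-x_i), \tag{6}
$$
where $\alpha_i=\bar T_0(p_i^2+\epsilon_ip_jp_k)$ and $\beta_i=\bar T_0p_i(1-\epsilon_j\epsilon_k)$ are positive, and
$$
a_i=\frac{\epsilon_ip_jp_k}{p_i^2+\epsilon_ip_jp_k}\ge 0,\qquad b_i=\frac{\epsilon_j\epsilon_k}{1-\epsilon_j\epsilon_k}\ge 0.
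$$
On $(0,\infty)$, the function
$$
g(s)=\frac1s+\sum_{i\in\mathcal U}\min\Big(a_i,\frac{b_i}{s}\Big) \tag{7}
$$
is continuous and decreases strictly from $\infty$ to $0$. Let $s^*$ be the unique point with $g(s^*)=1$, and define
$$
x_i^*=\min(a_is^*,b_i),\qquad \bar T_i^*=\bar T_0\,p_i\,x_i^*. \tag{8}
$$

**Theorem 1.** *Let $\epsilon_1,\epsilon_2,\epsilon_3\in[0,1)$. Then $\bar T^*=(\bar T_1^*,\bar T_2^*,\bar T_3^*)$ is the unique nonnegative solution of the stopping equations (3) and the unique optimal solution of the linear program (4). Moreover, every feasible point $t$ of (4) satisfies $t_i\le\bar T_i^*$ for all $i$.*

*Proof.* By (6), $t$ is feasible exactly when
$$
x_i\le\min(a_is,b_i)\qquad\text{for all } i, \tag{9}
$$
and $t$ solves (3) exactly when all three inequalities are equalities. Since $1+\sum_ix_i^*=s^*g(s^*)=s^*$, the point $\bar T^*$ solves (3). In particular, it is feasible.

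Let $t$ be feasible. If $s>0$, adding the inequalities (9) gives $s\le sg(s)$, and so $s\le s^*$. If $s\le 0$, then $s\le s^*$ trivially. Now (9) gives $x_i\le x_i^*$, that is, $t_i\le\bar T_i^*$ for all $i$. Hence $\bar T^*$ is the only maximizer.

If $t\ge0$ solves (3), then $s\ge1$ and the same addition gives $s=sg(s)$. Thus $s=s^*$, and equality in (9) gives $t=\bar T^*$. $\blacksquare$

In [1], the expected counts are taken to satisfy (3), and the proof of the theorem starts from there. Theorem 1 therefore replaces that proof in full, including its appendix.

### C. Analysis of the Random Queues

The passage from (1) to (3) is an approximation, so the statement about expected counts must be read as $N\to\infty$. For example, when $N=1$ no pair can be formed and $T=0$, although every $\bar T_i^*$ is positive if all erasure rates are. We now prove the limiting statement directly from the scheme.

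**Theorem 2.** *Under the model of Section II, there is a constant $C$, depending only on the erasure rates, such that for every $N$, every causal rule for choosing types, and every $i\in\mathcal U$,*
$$
\mathbb E\,|T_i-\bar T_i^*|\le \frac{C}{\sqrt N}.
$$
*In particular, $\mathbb ET$ converges to the unique optimal solution of (4).*

*Proof.* Let $L$ be the length of the pairing phase. User 1 learns a new symbol at each reception, so $L$ is at most the waiting time for $N$ receptions. Hence $\mathbb EL\le N/p_1$.

Fix one of the six queues. Let $D$ be its final length minus its prediction, which is $NA_i(T)$ or $NB_i(T)$. By the probabilities listed in Section IV-A,
$$
D=\xi_0+\sum_{n\ge1}\xi_n .
$$
Here $\xi_0$ is the length of the queue after the systematic phase minus its mean. For $1\le n\le L$, $\xi_n$ is the change in the $n$th pairing slot minus its conditional mean given the past, and $\xi_n=0$ for $n>L$.

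The past determines whether slot $n$ occurs and which type it has. The $\xi_n$ are therefore martingale differences, and so they are orthogonal. The initial length is binomial with $N$ trials, which gives $\mathbb E\xi_0^2\le N$. Each slot changes the length by at most one, which gives $\mathbb E\xi_n^2\le\Pr(L\ge n)$. Consequently,
$$
\mathbb ED^2\le N+\mathbb EL\le N(1+1/p_1). \tag{10}
$$

Now define $x_i$ and $s\ge1$ by (5) with $t=T$, and put
$$
e_i=\min(a_is,b_i)-x_i=\min\Big(\frac{A_i(T)}{\alpha_i},\frac{B_i(T)}{\beta_i}\Big).
$$
By (1), the last minimum becomes zero if we replace $A_i(T)$ and $B_i(T)$ by the true final lengths divided by $N$. Thus $|e_i|$ is at most the sum of the two replacement errors, and (10) gives $\mathbb E|e_i|=O(N^{-1/2})$. The implied constant depends only on the erasure rates.

As before, we add over $i$, which gives $\sum_i e_i=s\,(g(s)-g(s^*))$. Every term of (7) is nonincreasing, so $|g(s)-g(s^*)|\ge|1/s-1/s^*|$. It follows that $|s-s^*|\le s^*|e_1+e_2+e_3|$, and hence
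$$
|x_i-x_i^*|\le|e_i|+a_i|s-s^*|\le |e_i|+a_is^*|e_1+e_2+e_3| .
$$
Multiplying by $\bar T_0p_i$ and taking expectations completes the proof. $\blacksquare$

### D. Operational Significance of Theorems 1 and 2

The achievability results of [1] involve two quantities,
$$
t^*=\bar T_0+\sum_i\bar T_i^*\qquad\text{and}\qquad Q^-=\min_iA_i(\bar T^*).
$$
We can now evaluate both without solving a linear program.

**Corollary 1.** *For $\epsilon_1,\epsilon_2,\epsilon_3\in[0,1)$, the number $s^*$ in (8) is given by*
$$
\frac1{s^*}=\max_{V\subseteq\mathcal U}\ \frac{1-\sum_{i\in V}a_i}{1+\sum_{i\notin V}b_i}. \tag{11}
$$
*Furthermore, $Q^->0$ if and only if*
$$
b_i<a_i\,(1+b_1+b_2+b_3)\qquad\text{for all } i\in\mathcal U. \tag{12}
$$

*Proof.* Expanding the minima in (7) gives
$$
1=g(s^*)=\min_{V\subseteq\mathcal U}\Big[\sum_{i\in V}a_i+\frac1{s^*}\Big(1+\sum_{i\notin V}b_i\Big)\Big].
$$
So $1/s^*$ is at least every ratio in (11) and equals one of them.

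By (6) and (8), $Q^->0$ means that $b_i<a_is^*$ for all $i$. In that case $x_i^*=b_i$ and $s^*=1+\sum_ib_i$, which gives (12). Conversely, (12) implies $g(1+\sum_ib_i)=1$. Then $s^*=1+\sum_ib_i$, and (12) reads $b_i<a_is^*$. $\blacksquare$

Let $w_i=(1-d_i)/p_i$ be the point-to-point optimal latency of user $i$, and put $w^-=\min_iw_i$ and $w^+=\max_iw_i$. The next corollary recovers [1, Theorems 2 and 3].

**Corollary 2.** *Under the model of Section II, if $w^-\le t^*$ or if (12) holds, then $w^+$ is $(d_1,d_2,d_3)$-achievable.*

*Proof.* We run the two phases, continue as described below, and cut the whole scheme off after $W=\lfloor Nw^+\rfloor$ slots. Call a user *fully served* if each reception reveals a new symbol until the whole source is known. A fully served user $i$ recovers $\min(N,R_i)$ symbols, where $R_i\sim\operatorname{Bin}(W,p_i)$ counts that user's receptions. This suffices, because
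$$
\frac1N\,\mathbb E\min(N,R_i)\to\min(1,p_iw^+)\ge1-d_i .
$$

Suppose first that $w_i\le t^*$ for some $i$. After the pairing phase, we serve only users $j$ and $k$, as in [2]. We send a symbol that both lack if there is one. Otherwise, we send the sum of one missing symbol for each of the two who is unfinished. Users $j$ and $k$ are then fully served.

For user $i$, let $M$ be the total length of the two phases without the cutoff. By Theorem 2 and the law of large numbers for $T_0$, we have $M/N\to t^*$ in probability. By Wald's equation and bounded convergence, the expected fraction that user $i$ recovers is at least
$$
\frac{p_i}{N}\,\mathbb E\min(M,W)\to p_i\min(t^*,w^+)\ge1-d_i .
$$

Suppose next that (12) holds. By (10), Theorem 2 and Corollary 1, the queue lengths at the end of the uninterrupted pairing phase satisfy $|Q_i|/N\to A_i(\bar T^*)>0$ in probability for every $i$. By (1), with probability tending to one, all three queues $Q_{\{j,k\}}$ are then empty. On this event, we repeatedly send the sum of one symbol from each nonempty $Q_i$, which fully serves all three users. The complementary event adds $o(1)$ to each distortion. $\blacksquare$

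For example, if all three erasure rates equal $\epsilon\in(0,1)$, then (12) reduces to $\epsilon<1+\epsilon^2$, which always holds. On such a channel, $w^+$ is achievable for every distortion triple.

## V. Comparison with Simulations

As a check, we evaluate (8) and (11) for three of the channels simulated in [1, Section V], where $\epsilon_1=0.3$, $\epsilon_2=0.4$ and $N=10^7$. In each case, the maximum in (11) is attained at $V=\{1,2\}$.

| $\epsilon_3$ | $s^*$ | $t^*$ from the closed form | Simulated value in [1] |
|---|---|---|---|
| 0.85 | 1.34752 | 1.28529 | 1.28556 |
| 0.90 | 1.27338 | 1.23358 | 1.23360 |
| 0.95 | 1.20310 | 1.18401 | 1.18396 |
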